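\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\Est}{\mathsf E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
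\newcommand{\CERT}{\texttt{CERTIFY}}
\newcommand{\TRACE}{\texttt{TRACE}}

\title{A Little Pretraining Changes the Regret Exponent:\\
Contextual Bandits with Many Missing Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretrained imputers let a bandit algorithm act on features that it never observes. Existing guarantees charge the imputation error in every round, so they reach $\sqrt T$ regret only when the auxiliary dataset is as large as the horizon $T$. We ask what a much smaller dataset is worth. We study linear contextual bandits with $m$ missing features, Gaussian given the observed context, and an arbitrary bounded feature map. With $p$ equally likely observed contexts, $K$ actions and $p\le N\le T$ auxiliary records, the minimax regret is
\[
\max_{k\ge1}\ \min\Big\{\sqrt{pT\min(K,m^k)},\ T(p/N)^{k/2}\Big\}
\]
up to logarithmic factors, for fixed feature dimension and polynomial horizons. Moreover, $N=m^\alpha$ records give regret $T^{(2+\alpha)/(2+2\alpha)+o(1)}$ in a regime where the records alone and the rewards alone both give $T^{1-o(1)}$. This holds even for $\alpha<1$, when the Kullback--Leibler error of the imputer diverges. Our algorithm expands the imputed features in the mean and the variance of the imputation, and uses held-out records to certify the expansion action by action. The upper bound extends to arbitrary context sequences and to black-box imputers.
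\end{abstract}

\section{INTRODUCTION}

In many contextual bandit problems the reward depends on variables that cannot be measured at decision time. A health application may see a step count but not stress or sleep, and a tutoring system may see answers but not mastery. Archival studies often record both kinds of variables, although they contain no actions or rewards.

\citet{yan} formalize this situation. Their algorithm, \texttt{PULSE-UCB}, fits an imputer to $N$ auxiliary records and runs a linear bandit on the $d$ imputed features. Its regret bound is $\tilde O(d\sqrt T+d^{3/2}(T\sum_tD_t)^{1/2})$, where $D_t$ is half the Kullback--Leibler (KL) error of the imputer in round $t$. In both of their examples the missing feature is a function of the observed context plus Gaussian noise, and the second term is at least of order $T/\sqrt N$. They prove near-optimality for large $N$.

Complete records are expensive, so $N$ may be far smaller than $T$. The frozen imputer then leaves almost linear regret. Learning from rewards alone is no remedy: with $m$ missing features and a nonlinear feature map, it can take a number of rounds exponential in $m$. This leads to our question.
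\begin{quote}
\emph{Can an auxiliary dataset of negligible size, combined with online rewards, achieve a regret exponent that neither source achieves alone?}
\end{quote}

\textbf{Our contributions.} We show that it can, and we determine the exponent.

First, we give an algorithm, \TRACE, with an integer parameter $k$. For arbitrary exogenous contexts, it pays the $(k+1)$-th power of the imputation error, at the price of a factor of about $m^{k/2}$ in an online regression term (Theorem~\ref{thm:general}). For least-squares imputers the relevant error is that of a \emph{single coordinate}, so the guarantee is useful even when $N\ll m$.

Second, for finitely many observed contexts we prove upper and lower bounds that match in $m,N,T,K$ and the number of contexts, up to logarithms (Theorem~\ref{thm:minimax}). For example, take one context, $K=T$ and $m=N=T^{1/10}$. In the worst case, rewards alone give regret $\Omega(T)$ and records alone give $\Omega(T^{0.95})$, and the \texttt{PULSE-UCB} bound is vacuous. The minimax regret is $\tilde\Theta(T^{3/4})$.

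\subsection{Related works}

\textbf{Bandits with hidden contexts.}
\citet{kk} introduced linear bandits on expected features when the law of the hidden context is known. \citet{yan} estimate this law offline, and mention online updating of the imputer as future work. \citet{hu} also obtain a term that is first order in the imputation error. They reduce it by recalibration when the covariate is missing at random and is sometimes observed online. Here the missing features are never observed online.

\textbf{Offline data in online learning.}
Most of this literature uses logged rewards \citep{cai,cheung,kausik,chandak}. \citet{wp} show that offline and online data together can beat either source, because exploration can fill gaps in offline coverage. Our mechanism is different. The records locate a low-dimensional subspace that nearly contains the vector of mean rewards, and the online rounds estimate that vector within it.

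\textbf{Connections to broader areas.}
Expanding a model around a pilot estimate is a classical idea. It underlies higher-order bias reduction and orthogonality \citep{kz,bjnw}, and has been used in dynamic pricing \citep{gong}. For general smooth functionals, the remainder in \citet{kz} is a power of the Euclidean error, which is $\sqrt{m/N}$ for a sample mean. We need a power of $1/\sqrt N$. The rate $\sqrt{m^kT}$ appears in polynomial bandits \citep{huang}, and staircases indexed by degree appear in kernel regression \citep{ghorbani}.

Our expansion yields a misspecified linear bandit. In general, misspecification is amplified by the square root of the dimension, and this cannot be avoided \citep{du,lsw}. When $N\le m$, that factor would cancel the entire gain from the expansion. Our certification step removes it. The step borrows repeated halving from matrix approximation \citep{clmmps} and the stability of Gaussian averages from randomized smoothing \citep{crk}. The online part uses the layering of \citet{auer}, online regression as in \citet{fr}, and robust importance weighting as in \citet{camilleri}.

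\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a function $g$ on $\R^m$, let $P_vg(y)=\EE g(y+\sqrt v Z)$ with $Z\sim\cN(0,I_m)$. Unless stated otherwise, $C$ and the constants hidden by $\lesssim$ are universal. In particular, they do not depend on $k$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

\section{PROBLEM SETUP}\label{sec:setup}

We use the Gaussian missing-feature model of \citet[Section 4.3]{yan}, with $m$ missing coordinates. The action set $\cA$ has $K\ge2$ elements. Each round $t\in[T]$ has two steps.
\begin{itemize}
\item[(a)] \textbf{Context generation.} The full context is $(S_t,W_t)$, and the agent sees only $S_t\in\cS$. The sequence $S_{1:T}$ is exogenous and otherwise arbitrary. For an unknown $f:\cS\to\R^m$,
\begin{equation}\label{eq:model}
W_t=f(S_t)+\xi_t,\qquad \xi_t\mid S_{1:T}\sim\cN(0,I_m).
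\end{equation}
\item[(b)] \textbf{Action and reward.} The agent chooses $A_t$ and observes $R_t=R(t,A_t)$. The potential rewards lie in $[-1,1]$ and satisfy
\[
\EE[R(t,a)\mid S_{1:T},\xi_t]=\langle\theta^\star,\Phi(S_t,W_t,a)\rangle .
\]
Given $S_{1:T}$, the pairs $(\xi_t,R(t,\cdot))$ are independent across rounds.
\end{itemize}

\begin{assumption}\label{as:bounded}
The unknown $\theta^\star\in\R^d$ has $\|\theta^\star\|\le1$. The known map $\Phi$ is measurable and satisfies $\|\Phi\|\le B$ everywhere, where $B\ge1$.
\end{assumption}
This assumption is in force throughout. No smoothness of $\Phi$ is required. The auxiliary dataset $\cD$ consists of $N$ i.i.d.\ pairs $(S^{(0)}_i,W^{(0)}_i)$ that follow \eqref{eq:model} and are independent of the online process. The mean reward and the regret are
\[
r(s,a)=\big\langle\theta^\star,\EE\,\Phi(s,f(s)+Z,a)\big\rangle,\qquad
\Reg=\EE\sum_{t=1}^T\Big(\max_a r(S_t,a)-r(S_t,A_t)\Big).
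\]

\begin{remark}[Benchmark]
Sublinear regret against an oracle that sees $W_t$ is impossible in general, as \citet{kk} observed. If $f=0$ and the reward is $a\operatorname{sign}(W_{t,1})$ with $a=\pm1$, that oracle earns $1$ per round. Every agent earns $0$ in expectation, even with an exact imputer. \citet{yan} state their upper bound against that oracle, and we read it as a bound on $\Reg$.
\end{remark}

\section{THE TRACE ALGORITHM}\label{sec:alg}

We now describe \emph{Taylor Regression with Auxiliary-Certified Elimination} (\TRACE). The imputed features and their derivatives up to order $k$ nearly span the vector of mean rewards. Hence each action's mean reward should be close to a known linear combination of the others. We use a fresh imputation to test this identity for each action, keep the identities that pass, and repeat on the remaining actions. The certified identities then drive an elimination algorithm.

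Fix an integer $k\ge0$ and set
\[
L=\lceil8\log(2KT)\rceil,\qquad d_k=d\binom{m+k+1}{k}\le d(m+2)^k,\qquad \Lambda=4Ld_k .
\]
Pretraining enters only through the following condition.

\begin{assumption}\label{as:imputer}
The agent has $2L^2$ independent random functions $\hat f_j:\cS\to\R^m$, independent of the online process, and knows a function $\sigma:\cS\to(0,\infty]$. For every $j$ and every $s$ with $\sigma(s)<\infty$,
\[
\hat f_j(s)\sim\cN\big(\bar f_j(s),\sigma(s)^2I_m\big)\quad\text{with}\quad\|\bar f_j(s)-f(s)\|\le\sigma(s).
\]
\end{assumption}

There are two simple ways to satisfy it.
\begin{itemize}
\item \emph{Sample splitting.} Split $\cD$ into $2L^2$ batches and fit the same linear smoother to each coordinate in each batch. Given the auxiliary covariates, the fits are independent isotropic Gaussians. Add independent noise to bring each variance up to $\sigma(s)^2$.
\item \emph{A black box.} Given one fixed $\hat f$ with $\|\hat f(s)-f(s)\|\le\sigma(s)$, take $\hat f_j=\hat f+\sigma Z_j$ with independent standard Gaussians $Z_j$. In the notation of \citet{yan}, the condition is $2\sqrt{D_t}\le\sigma(S_t)$.
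\end{itemize}
We arrange the imputers in $L$ \emph{groups} of size $2L$.

For a context $s$, write $\sigma=\sigma(s)$ and define
\[
\rho=4L\sigma,\qquad \tau^2=\rho^2+\sigma^2,\qquad
\zeta=\zeta(s)=B\big(\min\{1,15L\sigma\}^{k+1}+1/T\big).
\]
Note that $13\tau^2\le(15L\sigma)^2$. When $15L\sigma<1$, let
\[
u_a(y,v)=\EE\,\Phi(s,y+\sqrt vZ,a),\qquad F_a(y)=u_a(y,1-\tau^2).
\]
Thus $u_a(y,v)\in\R^d$ is the feature vector imputed with mean $y$ and variance $v$. Its coordinates are $u_{a,c}$, and $\partial^\nu$ with $\nu\in\mathbb N^{m+1}$ denotes a derivative in $(y,v)$. Like \citet{yan}, we assume that Gaussian integrals of known functions can be evaluated.

\begin{algorithm}[ht]
\caption{\CERT}\label{alg:cert}
\begin{algorithmic}[1]
\REQUIRE Context $s$, nonempty $\cB\subseteq\cA$, the values $z_1,\dots,z_{2L}$ of one group of imputers at $s$.
\STATE Set $w\gets0\in\R^{\cB\times\cB}$ and $U_1\gets\cB$. If $15L\sigma\ge1$, return $(\mathrm{Unif}(\cB),w)$.
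\FOR{$i=1$ to $L$, as long as $U_i\ne\emptyset$}
\STATE Draw a fresh $Z_i\sim\cN(0,I_m)$ and set $y_i\gets z_{2i-1}+\rho Z_i$.
\STATE Let $\Pi_i$ be the orthogonal projection of $\R^{U_i}$ onto the span of the $d_k$ vectors
\[
\big(\partial^\nu u_{a,c}(y_i,1-\tau^2)\big)_{a\in U_i},\qquad|\nu|\le k,\ c\in[d].
\]
\STATE For $a\in U_i$, let $G_{i,a}=F_a-\sum_{b\in U_i}\Pi_i(a,b)F_b$. \emph{Accept} $a$ if
\[
\Pi_i(a,a)\le4d_k/|U_i|\qquad\text{and}\qquad P_{\rho^2}\|G_{i,a}\|^2(z_{2i})\le90\zeta^2 .
\]
\STATE For accepted $a$ and $b\in U_i$, set $w(a,b)\gets\Pi_i(a,b)$. Let $U_{i+1}$ be the unaccepted part of $U_i$.
\ENDFOR
\STATE Return $(q,w)$, where $q$ is the average of $\mathrm{Unif}(U_i)$ over the executed iterations.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cert} returns an exploration distribution $q$ and weights $w$, and it uses no rewards. For the online part, let $\cG$ be a known finite set of functions $\cS\times\cA\to[-1,1]$, typically a net of the model. Let $\Est\ge1$ be a known number with
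\begin{equation}\label{eq:est}
\Est\ \ge\ 8\log|\cG|+\min_{g\in\cG}\sum_{t=1}^T\EE\max_a\big(g(S_t,a)-r(S_t,a)\big)^2 .
\end{equation}
Algorithm~\ref{alg:trace} keeps several levels, each with its own imputers and its own rewards.

\begin{algorithm}[ht]
\caption{\TRACE}\label{alg:trace}
\begin{algorithmic}[1]
\REQUIRE Order $k$, imputers, $\cG$, $\Est$.
\STATE Set $\ell_*=\max\{1,\lceil\frac12\log_2(T/(\Lambda\Est))\rceil\}$ and $\pi_\ell=2^\ell/\sum_{j=1}^{\ell_*}2^j$ for $\ell\in[\ell_*]$.
\FOR{$t=1$ to $T$}
\STATE Observe $S_t$ and set $\cB_{t,1}\gets\cA$.
\FOR{$\ell=1$ to $\ell_*$}
\STATE Obtain $(q_{t,\ell},w_{t,\ell})$ by running \CERT{} on $S_t$, $\cB_{t,\ell}$ and group $\ell$.
\STATE Let $\hat g_{t,\ell}$ be the average of $g\in\cG$ with weights $\propto\exp\big(-\frac18\sum_{i<t:\,\ell_i=\ell}(g(S_i,A_i)-R_i)^2\big)$.
\STATE Set $\hat r(a)=\sum_bw_{t,\ell}(a,b)\hat g_{t,\ell}(S_t,b)$ and $\cB_{t,\ell+1}=\{a\in\cB_{t,\ell}:\hat r(a)\ge\max_{\cB_{t,\ell}}\hat r-2^{1-\ell}\}$.
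\ENDFOR
\STATE Draw $\ell_t\sim\pi$, play $A_t\sim q_{t,\ell_t}$, and observe $R_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Finitely many contexts}
When $|\cS|=p$, the class $\cG$ is not needed. The variant \texttt{TRACE-F} treats each context $s$ separately, in phases $\ell=1,2,\dots$, starting from $\cB_1=\cA$. In phase $\ell$ it obtains $(q,w)$ from \CERT{} on $s$, $\cB_\ell$ and group $\ell$. It plays independent draws from $q$ during the next $L$ blocks of $4^{\ell+1}\Lambda$ visits to $s$. For each $a\in\cB_\ell$, it lets $\hat r(a)$ be the median of the $L$ block averages of $R_t\,w(a,A_t)/q(A_t)$. It then forms $\cB_{\ell+1}$ by the elimination rule of Algorithm~\ref{alg:trace}.

\section{REGRET ANALYSIS}

Section~\ref{sec:error} analyzes \CERT. Section~\ref{sec:general} gives the regret bounds, and Section~\ref{sec:apps} applies them to specific models.

\subsection{Higher-order imputation error}\label{sec:error}

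The first lemma is a Taylor expansion whose remainder does not depend on $m$.

\begin{lemma}\label{lem:taylor}
Let $0<13\tau^2\le1$. There are functions $c_\nu(x,y)$, $|\nu|\le k$, with the following property. Let $g:\R^m\to\R^d$ be measurable with $\|g\|\le B$, and put $u(y,v)=P_vg(y)$. For every $\mu\in\R^m$ and independent $x,y\sim\cN(\mu,\tau^2I_m)$,
\[
\EE\Big\|u(x,1-\tau^2)-\sum_{|\nu|\le k}c_\nu(x,y)\,\partial^\nu u(y,1-\tau^2)\Big\|^2\le B^2(13\tau^2)^{k+1}.
\]
\end{lemma}

The derivatives in $v$ are what removes the dimension. For intuition, take $\mu=0$ and $g(w)=(\|w\|^2-m)/\sqrt{2m}$, which has unit variance. A first-order expansion in $y$ alone leaves the remainder $\|x-y\|^2/\sqrt{2m}$, of size $\tau^2\sqrt m$. We instead expand along a path on which the variance of the center and the variance of the imputation always add up to one. This centers the remainder and reduces its size to $\tau^2$.

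The second lemma lets one imputation estimate a nonnegative quantity up to a constant \emph{factor}, even when the quantity is far below $\sigma$.

\begin{lemma}\label{lem:cert}
Let $h:\R^m\to[e^{-L},1]$ be measurable, and let $z\sim\cN(\bar\mu,\sigma^2I_m)$ with $\|\bar\mu-\mu\|\le\sigma$. With $\rho=4L\sigma$ and $\tau^2=\rho^2+\sigma^2$,
\[
\PP\big(e^{-1}P_{\tau^2}h(\mu)\le P_{\rho^2}h(z)\le e\,P_{\tau^2}h(\mu)\big)\ge1-2e^{-L}.
\]
\end{lemma}

\begin{lemma}\label{lem:design}
Under Assumption~\ref{as:imputer}, fix $s$ and $\cB$. The output of \CERT{} always satisfies
\begin{equation}\label{eq:variance}
\sum_{b\in\cB}\frac{w(a,b)^2}{q(b)}\le\Lambda\qquad\text{for all }a\in\cB .
\end{equation}
With probability at least $1-1/T$, it also satisfies
\begin{equation}\label{eq:bias}
\Big|r(s,a)-\sum_{b\in\cB}w(a,b)\,r(s,b)\Big|\le16\,\zeta(s)\qquad\text{for all }a\in\cB .
\end{equation}
\end{lemma}

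The point of \eqref{eq:bias} is that it has no factor $\sqrt{d_k}$. An orthogonal projection can amplify the error of a particular action, but it cannot increase the mean squared error over actions. So most actions are well approximated, and Lemma~\ref{lem:cert} identifies them. The proofs of all three lemmas are in Appendix~\ref{app:lemmas}.

\subsection{Regret under general context sequences}\label{sec:general}

Define the order-$k$ imputation cost
\[
\Reg^{(\mathrm{imp})}=BL\Big(1+\sum_{t=1}^T\EE\min\{1,15L\sigma(S_t)\}^{k+1}\Big).
\]

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:imputer}, for every $k\ge0$, \TRACE{} satisfies
\[
\Reg\lesssim L^{3/2}\sqrt{d_k\Est T}+\Reg^{(\mathrm{imp})}.
\]
\end{theorem}

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{as:imputer}, if $|\cS|=p$, then for every $k\ge0$, \texttt{TRACE-F} satisfies
\[
\Reg\lesssim L^{3/2}\sqrt{d_k\,pT}+\Reg^{(\mathrm{imp})}.
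\]
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}.

\begin{remark}
For a black-box imputer with known errors and fixed $k$, the imputation cost is $\tilde O(B+B\sum_t\EE D_t^{(k+1)/2})$. For \texttt{PULSE-UCB} it is $\tilde O(d^{3/2}(T\sum_tD_t)^{1/2})$. Our online term is larger, since $d_k$ grows with $k$ and $\Est$ includes the complexity of $f$. The improvement therefore concerns the regime in which the imputation cost dominates.
\end{remark}

\subsection{Application of Theorems~\ref{thm:general} and~\ref{thm:finite}}\label{sec:apps}

In each example, the auxiliary covariates have the same law as each $S_t$, and the imputers come from sample splitting. The proofs are in Appendix~\ref{app:apps}.

\paragraph{Finite Model}
Let $S_t$ be uniform on $[p]$, and let $f$ be unrestricted.
\begin{proposition}\label{prop:finite}
For every $k\ge0$, \texttt{TRACE-F} achieves
\[
\Reg\lesssim L^{3/2}\sqrt{d_k\,pT}+BL+BLT\big(CL^4p/N\big)^{(k+1)/2}.
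\]
\end{proposition}

\paragraph{Linear Model}
Let $S_t\sim\cN(0,I_{d_S})$ and $f(s)=Hs$, where $\|H\|_F\le T$.
\begin{proposition}\label{prop:linear}
For every $k\ge0$, \TRACE{} achieves
\[
\Reg\lesssim L^{3/2}\sqrt{d_k(d+md_S)T\log(2BT)}+BL+BLT\big(CL^5d_S/N\big)^{(k+1)/2}.
\]
\end{proposition}

\paragraph{Nonparametric Model}
Let $S_t$ be uniform on $[0,1]^{d_S}$. Suppose that $\|f\|\le T$ and $\|f(s)-f(s')\|\le\|s-s'\|^\beta$ with $\beta\in(0,1]$. Put $\gamma=\beta/(2\beta+d_S)$.
\begin{proposition}\label{prop:holder}
For every $k\ge0$, with constants depending only on $(\beta,d_S)$, \TRACE{} achieves
\[
\Reg=\tilde O\Big(\sqrt{d_k\,dT}+B\sqrt{d_k}\,T(m/T)^\gamma+BT\big(CL^2N^{-\gamma}\big)^{k+1}\Big).
\]
\end{proposition}

The corresponding imputation terms in \citet{yan} scale as $TN^{-1/2}$ and $TN^{-\gamma}$. Proposition~\ref{prop:holder} is consistent with their lower bound, whose $N$-dependent term is derived for $N\gtrsim T$.

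\section{LOWER BOUNDS}

Our hard instance hides a small shift in $k$ of the $m$ missing coordinates. Each action multiplies the signs of $k$ coordinates, so only one action has nonzero mean. The shift is too small for the records to locate, and the rewards can locate it only by trying the actions one at a time.

\begin{theorem}\label{thm:lower}
Let online and auxiliary contexts be i.i.d.\ uniform on $[p]$, and let $d=B=\theta^\star=1$. Let $1\le k\le m/2$ and $M=\min\{K,\lfloor m/k\rfloor^k\}$. There is a feature map $\Phi$ such that every algorithm has, for some $f$, regret at least
\begin{itemize}
\item[(i)] $\frac1{16}\min\{\sqrt{pMT},\,T(p/(18kN))^{k/2}\}$, if $N\ge p$;
\item[(ii)] $\frac1{16}\min\{\sqrt{pMT},\,T\}$, if $N=0$;
\item[(iii)] $\frac14T(p/(18kN))^{k/2}$, if $N\ge p$ and the algorithm ignores the rewards;
\item[(iv)] $\frac1{16}\min\{\sqrt{pMT},\,T(\sigma^2/(4k))^{k/2}\}$, if $N=0$ and it is known that $\|f\|\le\sigma\le1$.
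\end{itemize}
In each case $f$ ranges over a known set of $M^p$ functions.
\end{theorem}

In (iv), the zero function is a black-box imputer with error at most $\sigma$, and one can take $\Est=8p\log M$. So the trade-off between powers of $m$ and powers of $\sigma$ in Theorem~\ref{thm:general} is necessary.

Now let $\mathfrak R$ be the minimax regret in the finite model with i.i.d.\ contexts and $B=1$. That is, $\mathfrak R$ is the supremum over $\Phi$ of the infimum over algorithms of the supremum of $\Reg$ over $\theta^\star$, $f$ and the reward laws.

\begin{theorem}\label{thm:minimax}
Fix an integer $k_0\ge1$. Let $m\ge2$ and $p\le N\le T\le p(mN/p)^{k_0}$, and define
\[
\Psi=\max_{k\ge1}\ \min\Big\{\sqrt{pT\min(K,m^k)},\ T(p/N)^{k/2}\Big\}.
\]
Then $c\,\Psi\le\mathfrak R\le C\sqrt d\,L^{2k_0+1}\,\Psi$, where $c,C>0$ depend only on $k_0$.
\end{theorem}

As $T$ grows, $\Psi$ alternates between stretches of linear growth and stretches of square-root growth. Over many such steps, a single exponent emerges.

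\begin{corollary}\label{cor:exponent}
Fix $\alpha>0$, and let $p=d=1$, $K=T$ and $N=\lceil m^\alpha\rceil$. Let $T\to\infty$ with $\log m/\log\log T\to\infty$ and $\log m/\log T\to0$. Then
\[
\mathfrak R=T^{\frac{2+\alpha}{2+2\alpha}+o(1)}.
\]
The minimax regret is at least $T/16$ without the records, and it is $T^{1-o(1)}$ without the rewards.
\end{corollary}

The proofs are in Appendix~\ref{app:lower}.

\begin{remark}
In Corollary~\ref{cor:exponent}, the sample-mean imputer has $\EE D_t=m/(4N)$, which diverges for $\alpha<1$. The KL error of an imputer can thus greatly understate the value of the data behind it.
\end{remark}

\textbf{Discussion and future directions.}
An auxiliary dataset of size $T^{o(1)}$ can move the minimax regret exponent to any value strictly between $1/2$ and $1$. Our bounds match in the finite model, apart from logarithms and a factor $\sqrt d$. We do not claim that Propositions~\ref{prop:linear} and~\ref{prop:holder} are sharp. The analysis uses Gaussian noise with known covariance, and it treats $\log K$ as a logarithmic factor. Other noise laws and exponentially large action sets remain open. The constants are not optimized, and we have not evaluated the algorithms numerically.

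\appendix

\section{Proof of Results in Section~\ref{sec:error}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:taylor}}

Define the path
\[
y_t=(1-t)y+tx,\qquad v_t=1-\tau^2\big((1-t)^2+t^2\big),\qquad\psi_g(t)=u(y_t,v_t).
\]
Then $\psi_g(1)=u(x,1-\tau^2)$. By the chain rule,
\[
\sum_{j=0}^k\frac{\psi_g^{(j)}(0)}{j!}=\sum_{|\nu|\le k}c_\nu(x,y)\,\partial^\nu u(y,1-\tau^2),
\]
with coefficients that depend only on $x,y,\tau$ and $k$. Let $\mathrm{Rem}(g)$ be $\psi_g(1)$ minus this sum. By translation, assume $\mu=0$. Let $\|\cdot\|_{L^2}$ be the norm of $L^2(\cN(0,I_m))$. After summing over coordinates, it suffices to prove for scalar $g\in L^2$ that
\begin{equation}\label{eq:rem}
\EE\,\mathrm{Rem}(g)^2\le(13\tau^2)^{k+1}\|g\|_{L^2}^2 .
\end{equation}

\emph{Step 1: Hermite polynomials.} The orthonormal Hermite polynomials $h_n$, $n\in\mathbb N^m$, have generating function $\sum_n\lambda^nh_n(w)/\sqrt{n!}=\exp(\lambda^\top w-\|\lambda\|^2/2)$. Applying $P_{v_t}$ and evaluating at $y_t$ gives
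\begin{equation}\label{eq:gen}
\sum_n\frac{\lambda^n}{\sqrt{n!}}\psi_{h_n}(t)=\exp\Big(\lambda^\top y_t-\frac{\tau^2}2\big((1-t)^2+t^2\big)\|\lambda\|^2\Big).
\end{equation}
Hence $\psi_{h_n}$ is a polynomial in $t$ of degree at most $|n|$, and \eqref{eq:gen} extends to complex $t$. Multiply \eqref{eq:gen} at $(\lambda,t)$ by \eqref{eq:gen} at $(\lambda',\bar t)$, and integrate over $x$ and $y$. The terms in $\|\lambda\|^2$ and $\|\lambda'\|^2$ cancel, which leaves $\exp(\chi(t)\lambda^\top\lambda')$ with $\chi(t)=\tau^2(|1-t|^2+|t|^2)$. Comparing coefficients,
\begin{equation}\label{eq:orth}
\EE\big[\psi_{h_n}(t)\overline{\psi_{h_{n'}}(t)}\big]=\mathbf 1\{n=n'\}\,\chi(t)^{|n|}.
\end{equation}

\emph{Step 2: polynomial $g$.} The remainder is linear in $g$ and vanishes on $h_n$ for $|n|\le k$. We may therefore assume that $g$ is a finite combination of $h_n$ with $|n|>k$. Write $\psi_g(t)=\sum_jb_jt^j$. On the circle $|t|=2$ we have $\chi(t)\le13\tau^2\le1$. Parseval's identity and \eqref{eq:orth} give
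\[
\sum_j4^j\,\EE b_j^2=\frac1{2\pi}\int_0^{2\pi}\EE|\psi_g(2e^{i\omega})|^2\,d\omega\le(13\tau^2)^{k+1}\|g\|_{L^2}^2 .
\]
Since $\mathrm{Rem}(g)=\sum_{j>k}b_j$ and $\sum_{j\ge1}4^{-j}<1$, the Cauchy--Schwarz inequality proves \eqref{eq:rem}.

\emph{Step 3: general $g$.} For $0<v<1$, consider the density of $\cN(y,vI_m)$ with respect to $\cN(0,I_m)$. It and each of its derivatives in $(y,v)$ are bounded functions on $\R^m$, locally uniformly in $(y,v)$. So $u$ is smooth, and each map $g\mapsto\partial^\nu u(y,v)$ is continuous on $L^2$. If polynomials $g_j$ converge to $g$ in $L^2$, then $\mathrm{Rem}(g_j)\to\mathrm{Rem}(g)$ for all $x,y$. Fatou's lemma gives \eqref{eq:rem}. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Let $\bar h=P_{\rho^2}h$. Then $\nabla\log\bar h(y)=\rho^{-1}\EE_QZ$, where $Q$ has density $h(y+\rho Z)/\bar h(y)\le e^L$ with respect to $\cN(0,I_m)$. For a unit vector $v$ and $\lambda>0$, Jensen's inequality gives
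\[
\exp(\lambda\EE_Qv^\top Z)\le\EE_Qe^{\lambda v^\top Z}\le e^{L+\lambda^2/2}.
\]
Taking $\lambda=\sqrt{2L}$ shows that $\|\EE_QZ\|\le\sqrt{2L}$. Therefore $X=\log\bar h(\mu+\sigma Z)$ is a $\kappa$-Lipschitz function of $Z$, with $\kappa=\sigma\sqrt{2L}/\rho=(8L)^{-1/2}$.

A $\kappa$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with parameter $\kappa$ \citep[Theorem 2.26]{wain}. Hence
\[
\PP(|X-\EE X|>1/2)\le2e^{-L},\qquad 0\le\log\EE e^X-\EE X\le\kappa^2/2\le1/16 .
\]
Moreover $\EE e^X=P_{\tau^2}h(\mu)$. Writing $z=\bar\mu+\sigma Z$, we have $|\log\bar h(z)-X|\le\kappa\le8^{-1/2}$. The claim follows because $1/2+1/16+8^{-1/2}<1$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

If $15L\sigma\ge1$, then $w=0$ and $\zeta\ge1$, so both claims hold. Assume $15L\sigma<1$ and put $\mu=f(s)$.

\emph{Step 1: the variance bound.} We have $q(b)\ge1/(L|U_i|)$ for $b\in U_i$. If $a$ is accepted in iteration $i$, then
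\[
\sum_b\frac{w(a,b)^2}{q(b)}\le L|U_i|\sum_b\Pi_i(a,b)^2=L|U_i|\,\Pi_i(a,a)\le4Ld_k .
\]
If $a$ is never accepted, the sum is zero. This proves \eqref{eq:variance}.

\emph{Step 2: all tests are accurate.} For $a\in U_i$, define
\[
V_{i,a}=P_{\tau^2}\|G_{i,a}\|^2(\mu),\qquad\hat V_{i,a}=P_{\rho^2}\|G_{i,a}\|^2(z_{2i}).
\]
Each row of $I-\Pi_i$ has Euclidean norm at most one, so $\|G_{i,a}\|\le B\sqrt K$. Since $\zeta\ge B/T$, the function $h=(\|G_{i,a}\|^2+\zeta^2)/(KB^2+\zeta^2)$ takes values in $[(KT^2+1)^{-1},1]\subseteq[e^{-L},1]$. Both $U_i$ and $h$ are independent of $z_{2i}$. By Lemma~\ref{lem:cert} and a union bound, the event
\begin{equation}\label{eq:accurate}
e^{-1}(V_{i,a}+\zeta^2)\le\hat V_{i,a}+\zeta^2\le e\,(V_{i,a}+\zeta^2)\qquad\text{for all }i\le L,\ a\in U_i
\end{equation}
fails with probability at most $2LKe^{-L}\le2Ke^{-L/2}\le1/(2T)$.

\emph{Step 3: accepted actions have small bias.} On \eqref{eq:accurate}, an action accepted in iteration $i$ has $V_{i,a}\le91e\zeta^2\le(16\zeta)^2$. The semigroup property gives $r(s,b)=\langle\theta^\star,P_{\tau^2}F_b(\mu)\rangle$. By Jensen's inequality, the left side of \eqref{eq:bias} is at most
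\[
\|P_{\tau^2}G_{i,a}(\mu)\|\le\sqrt{V_{i,a}}\le16\zeta .
\]

\emph{Step 4: every action is accepted.} Call iteration $i$ \emph{good} if $\sum_{a\in U_i}V_{i,a}\le8\zeta^2|U_i|$. Iterations with $U_i=\emptyset$ count as good. Condition on the earlier iterations, which determine $U_i$.

For any $x$ and $c\in[d]$, the vector $\big(\sum_\nu c_\nu(x,y_i)\partial^\nu u_{a,c}(y_i,1-\tau^2)\big)_{a\in U_i}$ lies in the range of $\Pi_i$. An orthogonal projection gives the nearest point of its range, so
\[
\sum_{a\in U_i}\|G_{i,a}(x)\|^2\le\sum_{a\in U_i}\Big\|F_a(x)-\sum_{|\nu|\le k}c_\nu(x,y_i)\,\partial^\nu u_a(y_i,1-\tau^2)\Big\|^2 .
\]
Integrate over $x\sim\cN(\mu,\tau^2I_m)$. If $y_i$ had this same law, Lemma~\ref{lem:taylor} would give $\EE\sum_aV_{i,a}\le\zeta^2|U_i|$, and the iteration would be good with probability at least $7/8$. The actual law of $y_i$ is $\cN(\bar\mu,\tau^2I_m)$ with $\|\bar\mu-\mu\|\le\sigma$. By Pinsker's inequality, the two laws differ by at most $\sigma/(2\tau)\le1/8$ in total variation. So each iteration is good with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, at least $L/2$ iterations are good, except with probability $e^{-L/8}\le1/(2T)$.

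In a good iteration, at most a quarter of $U_i$ has $V_{i,a}>32\zeta^2$. Since $\operatorname{tr}\Pi_i\le d_k$, at most a quarter has $\Pi_i(a,a)>4d_k/|U_i|$. On \eqref{eq:accurate}, every other action has $\hat V_{i,a}\le33e\zeta^2\le90\zeta^2$ and is accepted. Thus each good iteration at least halves $U_i$, and $|U_{L+1}|\le K2^{-L/2}<1$. Together with Step 3, this proves \eqref{eq:bias}. \qed

\section{Proof of Theorems~\ref{thm:general} and~\ref{thm:finite}}\label{app:upper}

Both proofs use the following fact about one elimination step.

\begin{lemma}\label{lem:elim}
Let $r,\bar r,\hat r:\cB\to\R$ satisfy $|r-\bar r|\le\varepsilon$ and $|\hat r-\bar r|\le\eta$. Let $\cB'=\{a\in\cB:\hat r(a)\ge\max\hat r-2^{1-\ell}\}$, and let $v,v'$ be the maxima of $r$ over $\cB,\cB'$. Then
\[
v-v'\le2\varepsilon+2\eta\,\mathbf 1\{\eta>2^{-\ell}\},\qquad v-r(a)\le2^{1-\ell}+2\eta+2\varepsilon\quad\text{for all }a\in\cB'.
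\]
\end{lemma}
\begin{proof}
A maximizer of $\hat r$ lies in $\cB'$, which gives $v-v'\le2\varepsilon+2\eta$. If $\eta\le2^{-\ell}$, a maximizer of $\bar r$ also lies in $\cB'$, which gives $v-v'\le2\varepsilon$. The second inequality follows from $|r-\hat r|\le\varepsilon+\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

If $T\le\Lambda\Est$, then $\Reg\le2T\le2\sqrt{\Lambda\Est T}$. Assume $T>\Lambda\Est$. Then $\ell_*\le L$ and
\begin{equation}\label{eq:levels}
\sqrt{T/(\Lambda\Est)}\le2^{\ell_*}\le2\sqrt{T/(\Lambda\Est)},\qquad2^{\ell-\ell_*-1}\le\pi_\ell\le2^{\ell-\ell_*}.
\end{equation}

\emph{Step 1: independence.} Give each level its own random seeds, used for the vectors $Z_i$ in \CERT{} and for sampling actions. Let $\mathcal H_\ell$ be generated by all online contexts and potential rewards, the indices $\ell_{1:T}$, and the imputers and seeds of the levels below $\ell$. Level $j$ uses only $\cB_{t,j}$, its own imputers and seeds, and the rewards of actions that it selected. By induction on the level, and on time within a level, every $\cB_{t,\ell}$ is $\mathcal H_\ell$-measurable.

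The imputers and seeds of level $\ell$ are independent of $\mathcal H_\ell$. So Lemma~\ref{lem:design} applies to each call, conditionally on $\mathcal H_\ell$. Let $\Omega_t$ be the event that \eqref{eq:bias} holds for all calls in round $t$. Then $\PP(\Omega_t^c)\le\ell_*/T$.

\emph{Step 2: regression error.} For $R\in[-1,1]$, the function $x\mapsto e^{-(x-R)^2/8}$ is concave on $[-1,1]$. Therefore, on every sequence, the cumulative squared loss of the exponentially weighted average exceeds that of any $g\in\cG$ by at most $8\log|\cG|$ \citep[Proposition 3.1]{cbl}. Apply this to the rounds with $\ell_t=\ell$. The conditional mean of $R_t$, given everything that precedes it, is $r(S_t,A_t)$. Taking expectations and using \eqref{eq:est},
\[
\EE\sum_t\mathbf 1\{\ell_t=\ell\}\,(\hat g_{t,\ell}-r)^2(S_t,A_t)\le\Est .
\]
Define $\eta_{t,\ell}\ge0$ by $\eta_{t,\ell}^2=\Lambda\sum_bq_{t,\ell}(b)(\hat g_{t,\ell}-r)^2(S_t,b)$. Since $\ell_t$ is independent of these quantities,
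\begin{equation}\label{eq:eta}
\sum_t\EE\,\eta_{t,\ell}^2\le\Lambda\Est/\pi_\ell .
\end{equation}

\emph{Step 3: gaps.} Fix $t$ and work on $\Omega_t$. At level $\ell$, let $\bar r(a)=\sum_bw_{t,\ell}(a,b)r(S_t,b)$. By \eqref{eq:variance} and the Cauchy--Schwarz inequality, $|\hat r-\bar r|\le\eta_{t,\ell}$. So Lemma~\ref{lem:elim} applies with $\varepsilon=16\zeta(S_t)$. Let $v_\ell$ be the maximum of $r(S_t,\cdot)$ over $\cB_{t,\ell}$. Using $2\eta\mathbf 1\{\eta>2^{-\ell}\}\le2^{\ell+1}\eta^2$ and $2\eta\le2^{-\ell}+2^\ell\eta^2$, we get
\[
v_\ell-v_{\ell+1}\le2^{\ell+1}\eta_{t,\ell}^2+2\varepsilon,\qquad
v_\ell-r(S_t,a)\le3\cdot2^{-\ell}+2^\ell\eta_{t,\ell}^2+2\varepsilon\quad(a\in\cB_{t,\ell+1}).
\]
By telescoping, every $a\in\cB_{t,\ell}$ with $\ell\le\ell_*$ satisfies
\[
v_1-r(S_t,a)\le6\cdot2^{-\ell}+\sum_{j=1}^{\ell_*}2^{j+1}\eta_{t,j}^2+32\ell_*\zeta(S_t).
\]
For $\ell=1$ this holds because all gaps are at most $2$.

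\emph{Step 4: summation.} The action $A_t$ lies in $\cB_{t,\ell_t}$. Average over $\ell_t$, sum over $t$, and charge $2$ on each $\Omega_t^c$. By \eqref{eq:levels} and \eqref{eq:eta},
\begin{align*}
\Reg&\le6\ell_*2^{-\ell_*}T+4\ell_*2^{\ell_*}\Lambda\Est+32\ell_*\sum_t\EE\zeta(S_t)+2\ell_*\\
&\le14L\sqrt{\Lambda\Est T}+32L\sum_t\EE\zeta(S_t)+2L .
\end{align*}
Substituting $\Lambda$ and $\zeta$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Condition on $S_{1:T}$ and fix a context $s$ that is visited $T_s$ times. It has at most $L$ phases. The set $\cB_\ell$ is independent of group $\ell$, so in each phase \eqref{eq:bias} fails with probability at most $1/T$.

Given $(q,w)$, the variables $R_tw(a,A_t)/q(A_t)$ within a phase are independent. Their mean is $\bar r(a)=\sum_bw(a,b)r(s,b)$, and by \eqref{eq:variance} their second moment is at most $\Lambda$. By Chebyshev's inequality, each block average is within $2^{-\ell}$ of $\bar r(a)$ with probability at least $3/4$. By Hoeffding's inequality, so is the median of a completed phase, except with probability $e^{-L/8}\le1/(2KT)$.

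With probability at least $1-2L/T$, Lemma~\ref{lem:elim} therefore applies to every completed phase, with $\eta=2^{-\ell}$ and $\varepsilon=16\zeta(s)$. By telescoping, each action of $\cB_\ell$ then has gap at most $8\cdot2^{-\ell}+32L\zeta(s)$.

Let $t_\ell\le4^{\ell+1}L\Lambda$ be the number of visits in phase $\ell$. Then $2^{-\ell}t_\ell\le2\sqrt{L\Lambda t_\ell}$ and $\sum_\ell\sqrt{t_\ell}\le\sqrt{LT_s}$. So the expected regret at $s$ is at most
\[
16L\sqrt{\Lambda T_s}+32L\,T_s\zeta(s)+4LT_s/T .
\]
Sum over $s$, use $\sum_s\sqrt{T_s}\le\sqrt{pT}$, and take the expectation over $S_{1:T}$. \qed

\section{Proof of Results in Section~\ref{sec:apps}}\label{app:apps}

We apply the theorems conditionally on the auxiliary covariates. Each proposition is trivial if the base of its last term is at least one. We may therefore assume that this base is below one, with $C$ large. An event of probability $O(1/T)$ on which $\sigma(S_t)$ is large adds only $O(BL)$ to $\Reg^{(\mathrm{imp})}$.

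To construct $\cG$, write $r_{\theta,f}$ for the mean reward under $(\theta,f)$. By Pinsker's inequality, $\TV(\cN(\mu,I),\cN(\mu',I))\le\|\mu-\mu'\|/2$. For $\theta,\theta'$ in the unit ball, this gives
\begin{equation}\label{eq:lip}
|r_{\theta,f}(s,a)-r_{\theta',f'}(s,a)|\le B\|\theta-\theta'\|+B\|f(s)-f'(s)\| .
\end{equation}
We let $\cG$ consist of the functions $r_{\theta',f'}$ clipped to $[-1,1]$. Here $\theta'$ ranges over a $(B\sqrt T)^{-1}$-net of the unit ball, and $f'$ ranges over a net specified below. A Euclidean ball of radius $b$ in $\R^n$ has an $\epsilon$-net of size at most $(1+2b/\epsilon)^n$.

\subsection{Proof of Proposition~\ref{prop:finite}}

Let $N_s$ be the number of records with context $s$. Split them into $2L^2$ batches of size $n_s=\lfloor N_s/(2L^2)\rfloor$, and let $\hat f_j(s)$ be the batch means. Assumption~\ref{as:imputer} holds with $\sigma(s)^2=1/n_s$. By the Chernoff bound, $N_s\ge N/(2p)$ except with probability $e^{-N/(8p)}\le1/T$. In that case $n_s\ge N/(8pL^2)$, so $(15L\sigma(s))^2\le1800L^4p/N$. Now apply Theorem~\ref{thm:finite}. \qed

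\subsection{Proof of Proposition~\ref{prop:linear}}

Use $2L^2$ batches of size $n=\lfloor N/(2L^2)\rfloor\ge N/(4L^2)\ge32Ld_S$, with Gram matrices $\Gamma_j$. The least-squares fit in batch $j$ has law $\cN(Hs,(s^\top\Gamma_j^{-1}s)I_m)$ at $s$. Take $\sigma(s)^2=\max_js^\top\Gamma_j^{-1}s$, which is positive for $s\ne0$.

The least singular value of an $n\times d_S$ standard Gaussian matrix is at least $\sqrt n-\sqrt{d_S}-x$, except with probability $e^{-x^2/2}$ \citep[Theorem 6.1]{wain}. With $x=\sqrt n/4$, we get $\Gamma_j\succeq(n/4)I$ for all $j$, except with probability $2L^2e^{-L}\le1/T$. The chi-squared tail bound gives $\|S_t\|^2\le5Ld_S$, except with probability $e^{-L}$. On these events, $(15L\sigma(S_t))^2\le CL^5d_S/N$.

Take a $(B\sqrt T)^{-1}$-net of $\{\|H\|_F\le T\}$. Since $\EE\|(H-H')S_t\|^2=\|H-H'\|_F^2$, inequality \eqref{eq:lip} allows $\Est\lesssim(d+md_S)\log(2BT)$. Now apply Theorem~\ref{thm:general}. \qed

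\subsection{Proof of Proposition~\ref{prop:holder}}

Constants here depend on $(\beta,d_S)$. The bound is trivial for $m>T$, so assume $m\le T$. Use $2L^2$ batches of size $n=\lfloor N/(2L^2)\rfloor$. Partition the cube into cells of side $1/\lceil n^{1/(2\beta+d_S)}\rceil$, and fit cell averages in each batch. The bias has norm at most $b_n=d_S^{\beta/2}n^{-\gamma}$. Let $\sigma(s)$ be the larger of $b_n$ and $n_s^{-1/2}$, where $n_s$ is the smallest batch count in the cell of $s$.

Each count has mean of order $n^{2\gamma}$. This exceeds a large multiple of $L$, because $N^\gamma\ge CL^2$ and $\gamma\le1/2$. By the Chernoff bound, all counts in the cell of $S_t$ are at least half their mean, except with probability $1/T$. In that case $\sigma(S_t)\lesssim n^{-\gamma}\lesssim LN^{-\gamma}$.

For $\cG$, put $\epsilon=(m/T)^\gamma$. Use functions that are constant on cells of diameter at most $\epsilon^{1/\beta}$, with values in an $\epsilon$-net of the ball of radius $T$. One of them is uniformly within $2\epsilon$ of $f$. The logarithm of their number is $\tilde O(m\epsilon^{-d_S/\beta})=\tilde O(T\epsilon^2)$. By \eqref{eq:lip}, we can take $\Est=\tilde O(d+B^2T\epsilon^2)$. Now apply Theorem~\ref{thm:general}. \qed

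\section{Proof of the Lower Bound and the Minimax Rate}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Construction.} Choose $k$ disjoint blocks of $\lfloor m/k\rfloor\ge2$ coordinates. Choose $M\ge2$ distinct sets $I_1,\dots,I_M$, each with one coordinate from every block. Identify $\cA$ with $[K]$ and set
\[
R(t,a)=\Phi(S_t,W_t,a)=\prod_{j\in I_a}\operatorname{sign}(W_{t,j})\quad(a\le M),\qquad R(t,a)=\Phi(S_t,W_t,a)=0\quad(a>M).
\]
For $\Delta\in(0,1/2]$, choose $\delta>0$ with $\varphi(\delta)^k=\Delta$, where $\varphi(\delta)=\PP(|\cN(0,1)|\le\delta)$. By concavity, $\varphi(x)\ge0.68x$ on $[0,1]$. Let $\mu_i=\delta\mathbf 1_{I_i}$ and $\mu_0=0$. Put $f(s)=\mu_{i_s}$, where $i_1,\dots,i_p$ are independent and uniform on $[M]$.

At context $s$, action $i_s$ has mean $\Delta$. Every other action $a\le M$ involves a centered coordinate, so its reward is a fair sign.

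\emph{Change of measure.} We follow the standard argument of \citet{exp3}. Fix $s$ and the indices of the other contexts. For $0\le i\le M$, let $\PP_i$ be the law of $\cD$ and the online history when $f(s)=\mu_i$. Let $T_{s,i}$ count the rounds with $S_t=s$ and $A_t=i$. The KL divergence from a fair sign to a sign with mean $\Delta$ is $-\frac12\log(1-\Delta^2)\le\Delta^2$. By the chain rule and $\sum_i\EE_0T_{s,i}\le T/p$,
\begin{equation}\label{eq:kl}
\frac1M\sum_{i=1}^M\KL(\PP_0\|\PP_i)\le\frac{Nk\delta^2}{2p}+\frac{T\Delta^2}{pM}.
\end{equation}
Suppose the right side is at most $1/8$. Then Pinsker's and Jensen's inequalities give $\frac1M\sum_i\TV(\PP_0,\PP_i)\le1/4$. The context $S_t$ is independent of the past, so $\PP_i(A_t=i\mid S_t=s)$ is the $\PP_i$-expectation of a $[0,1]$-valued function of the past. Hence
\[
\frac1M\sum_{i=1}^M\PP_i(A_t=i\mid S_t=s)\le\frac1M+\frac14\le\frac34 .
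\]
Averaging over $s$ and the other indices, the regret averaged over $f$ is at least $T\Delta/4$.

\emph{Choice of $\Delta$.} Let $\Delta_0=\frac14\sqrt{pM/T}$. If $\Delta\le\Delta_0$, the second term of \eqref{eq:kl} is at most $1/16$. For $N\ge p$, let $\Delta_1=(p/(18kN))^{k/2}<1/2$. If $\Delta\le\Delta_1$, then $\delta^2\le p/(8kN)$, because $0.68^2/8\ge1/18$. The first term of \eqref{eq:kl} is then at most $1/16$.
\begin{itemize}
\item[(i)] Take $\Delta=\min\{\Delta_0,\Delta_1\}$.
\item[(ii)] Take $\Delta=\min\{\Delta_0,1/2\}$.
\item[(iii)] Omit the rewards from the history, which removes the second term, and take $\Delta=\Delta_1$.
\item[(iv)] Take $\Delta=\min\{\Delta_0,(\sigma^2/(4k))^{k/2}\}$. Then $\delta\le\sigma/\sqrt k$, so $\|f\|\le\sigma$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Put $a_k=\sqrt{pTm^k}$ and $b_k=T(p/N)^{k/2}$. Define
\[
\Psi_k=\min\{\sqrt{pKT},a_k,b_k\},\qquad\Psi_\infty=\max_{k\ge1}\min\{a_k,b_k\}.
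\]
Then $\Psi=\max_{k\ge1}\Psi_k=\min\{\sqrt{pKT},\Psi_\infty\}$. We have $b_k\le a_k$ exactly when $T\le p(mN/p)^k$, and this holds for $k=k_0$. Since $N\le T$, we also have $\Psi_1\ge a_0=\sqrt{pT}\ge1$.

\emph{Upper bound.} Let $j\le k_0$ be the least positive integer with $b_j\le a_j$. Then $b_j\le\Psi_\infty$. If $j\ge2$, then $a_{j-1}<b_{j-1}$, so $a_{j-1}\le\Psi_\infty$. If $j=1$, then $a_{j-1}=a_0\le\Psi_\infty$. Proposition~\ref{prop:finite} with order $j-1$ gives
\[
\mathfrak R\le C\big(L^{3/2}\sqrt d\,a_{j-1}+L+L^{2j+1}b_j\big)\le C'\sqrt d\,L^{2k_0+1}\Psi_\infty,
\]
with constants depending on $k_0$. Alternatively, EXP3 has regret $O(\sqrt{Kn\log K})$ after any number $n$ of rounds \citep{exp3}. Running it at each context gives $\mathfrak R\lesssim\sqrt{pKTL}$. The smaller of the two bounds is the claim.

\emph{Lower bound.} Padding $\Phi$ with zeros extends Theorem~\ref{thm:lower} to every $d$. For $k>k_0$, we have $\Psi_k\le\min\{\sqrt{pKT},b_{k_0}\}=\Psi_{k_0}$, so it suffices to treat $k\le k_0$. If $m\ge2k$, then $\lfloor m/k\rfloor\ge m/(2k)$, and Theorem~\ref{thm:lower}(i) gives $\mathfrak R\ge c\Psi_k$. This covers $k=1$. If $m<2k$, then $\Psi_k\le(2k_0)^{k_0/2}a_0\le(2k_0)^{k_0/2}\Psi_1$. \qed

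\subsection{Proof of Corollary~\ref{cor:exponent}}

Let $k=\lceil\log T/\log(mN)\rceil$. Since $\log m=o(\log T)$,
\[
m^k=T^{\frac1{1+\alpha}+o(1)},\qquad N^k=T^{\frac\alpha{1+\alpha}+o(1)}.
\]
So $\sqrt{m^kT}$ and $TN^{-k/2}$ both equal $T^{\frac{2+\alpha}{2+2\alpha}+o(1)}$. Since $\log\log T=o(\log m)$, we have $k\le m/2$ for large $T$, and $(CL^4)^k$ and $(18k)^k$ are both $T^{o(1)}$. Proposition~\ref{prop:finite} with order $k-1$ gives the upper bound, and Theorem~\ref{thm:lower}(i) gives the lower bound.

Without the records, apply Theorem~\ref{thm:lower}(ii) with $k=\lfloor m/2\rfloor$. For large $T$ we have $M=T$, so the regret is at least $T/16$. Without the rewards, Theorem~\ref{thm:lower}(iii) with $k=1$ gives regret at least $T/(4\sqrt{18N})=T^{1-o(1)}$. \qed

\end{document}
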